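# On the Number of Parameters Needed to Detect a Strict Minimax Inequality

Claude

*Autonomous unpublished manuscript*

Let $\Lambda\subseteq\mathbb R^m$ be convex, and let $\Phi+\langle\lambda,\Psi\rangle$ have compact sublevel sets in $X$ for each $\lambda\in\Lambda$. Concave perturbations are known to produce a strict minimax inequality only when linear ones do. We ask whether the parameter set can also be cut down to dimension $k$.

For a compact metric space $X$, this is possible for all Lipschitz data exactly when $X$ has no Lipschitz map onto a $k$-cube. If $X$ has at most $N$ points and $k<m\le N$, the worst loss in the minimax gap is a factor between $c(m+N^{1/k})$ and $C(m+N^{1/k}\log m)$, where $c,C$ depend only on $k$. For scalar semilinear Dirichlet problems on a bounded domain, with bounded Lipschitz nonlinearities, two parameters suffice and one does not. With Hölder nonlinearities no fixed number suffices.

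*Keywords:* Minimax inequality; Concave perturbation; Hausdorff dimension; Weyl numbers; Dirichlet problem

*AMS Subject Classifications:* 49J35, 52A20, 35J20

## 1. INTRODUCTION

In what follows, $X$ is a non-empty Hausdorff space, $\Lambda\subseteq\mathbb R^m$ is non-empty and convex, $\Phi:X\to\mathbb R$, $\Psi:X\to\mathbb R^m$, and
$$f_x(\lambda)=\Phi(x)+\langle\lambda,\Psi(x)\rangle .$$
For each $\lambda\in\Lambda$, the function $x\mapsto f_x(\lambda)$ is assumed to have compact sublevel sets. Its set of global minima is denoted by $M(\lambda)$. This covers coercive, sequentially weakly lower semicontinuous functionals on weakly closed subsets of reflexive spaces.

For a non-empty convex $S\subseteq\Lambda$ and $h:S\to\mathbb R$, consider the gap
$$G(S,h)=\inf_{x\in X}\sup_{\lambda\in S}(f_x(\lambda)+h(\lambda))-\sup_{\lambda\in S}\inf_{x\in X}(f_x(\lambda)+h(\lambda)),$$
taken to be $0$ when both terms are $+\infty$.

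A positive gap on an interval, with $h$ continuous and concave, is the main hypothesis of Ricceri's three critical points theorem [10]. Answering a question of Ricceri, Cordaro proved that $h$ may then be taken linear, first on $[0,+\infty[$ in [2] and then on any interval in [3]. Mosconi [7] extended this to convex sets with interior in $\mathbb R^m$, and to functions concave in $\lambda$.

The proof in [2] uses linear perturbations only on compact segments. This suggests a stronger reduction for $m>1$, in which the dimension of the parameter set is lowered too. A reduction to segments would make Ricceri's theorem available for families with many parameters. To measure how far one can go, we introduce three quantities, for $k\ge1$:

- $\Gamma$ is the supremum of $G(\Lambda,h)$ over all concave $h$.
- $\Gamma_k$ is the supremum of $G(S,h)$ over all convex $S\subseteq\Lambda$ of dimension at most $k$ and all concave $h$.
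- $\gamma_k$ is the supremum of $G(S,h)$ over convex hulls $S$ of at most $k+1$ points of $\Lambda$ and linear $h$.

Thus $\gamma_k\le\Gamma_k$. Our positive results use only $\gamma_k$, while our examples control $\Gamma_k$.

**Theorem 1** *For a compact metric space $X$, the following are equivalent:*

(i) *There is no Lipschitz map from $X$ onto $[0,1]^k$.*

(ii) *For all $m$, all $\Lambda$ and all Lipschitz $\Phi,\Psi$, if $\gamma_k=0$ then $\Gamma=0$.*

(iii) *For $\Lambda=[0,+\infty[^{\,k+1}$ and all Lipschitz $\Phi,\Psi$, if $\Gamma_k=0$ then $\Gamma=0$.*

Condition (i) holds if $X$ has zero $k$-dimensional Hausdorff measure. By a theorem of Keleti, Máthé and Zindulka [6], it fails if the Hausdorff dimension of $X$ exceeds $k$.

Our main estimate tells how much of the gap can be lost.

**Theorem 2** *There are $c,C>0$, depending only on $k$, with the following properties. If $X$ has at most $N$ points and $d=\min\{m,N\}$, then*
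$$\Gamma\le C\,\bigl(d+N^{1/k}\log 2d\bigr)\,\gamma_k .$$
*If $k<m\le N$, there are such data with $0<\Gamma<+\infty$ and*
$$\Gamma\ge c\,\bigl(m+N^{1/k}\bigr)\,\Gamma_k .$$

Hence, for fixed $m>k$, the worst loss has exact order $N^{1/k}$. For unrestricted $m$, it has exact order $N$ for every fixed $k\ge2$.

**Theorem 3** *Let $1\le n<k<m$ and $0<\varepsilon\le1$. Let $X=[0,1]^n$, with the maximum norm. Denote by $\omega$ the supremum of $\Gamma$ over all data with $m$ parameters such that $\gamma_k\le\varepsilon$ and $x\mapsto f_x(\lambda)$ is $1$-Lipschitz for each $\lambda\in\Lambda$. Put $B=\min\{m\varepsilon,\varepsilon^{1/(n+1)}\}$. Then*
$$c\,(\varepsilon^{1-n/k}+B)\le\omega\le C\,\bigl(\varepsilon^{1-n/k}\log\min\{m,2/\varepsilon\}+B\bigr),$$
*where $c,C>0$ depend only on $k$.*

So $\omega$ has exact order $\varepsilon^{1-n/k}$ for fixed $m$. For $k\ge n+2$, its supremum over $m$ has exact order $\varepsilon^{1/(n+1)}$, and raising $k$ no longer improves the exponent. We do not know whether the logarithms in Theorems 2 and 3 can be removed.

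Finally, we consider the Dirichlet problem, from which Ricceri's question arose. Let $\Omega$ be a non-empty bounded connected open subset of a Euclidean space. Let $g_0,\dots,g_m:\Omega\times\mathbb R\to\mathbb R$ be bounded and continuous, and put $F_j(\xi,t)=\int_0^tg_j(\xi,s)\,ds$. Take $X=H^1_0(\Omega)$ with the weak topology, $\Lambda=[0,+\infty[^{\,m}$, and
$$\Phi(u)=\frac12\int_\Omega|\nabla u|^2-\int_\Omega F_0(\xi,u),\qquad \Psi_j(u)=-\int_\Omega F_j(\xi,u).$$

**Theorem 4** *On every such $\Omega$, the following hold.*

(a) *If the $g_j$ are Lipschitz in $t$, uniformly in $\xi$, then $\gamma_2=0$ implies $\Gamma=0$.*

(b) *There are $g_j$ as in* (a), *with $m=2$, for which $\Gamma_1=0<\Gamma$.*

(c) *For every $k$ there are $g_j$, with $m=2k+1$, uniformly Hölder in $t$ with every exponent less than $1$, for which $\Gamma_k=0<\Gamma$.*

The closest earlier result is that of [7]. For our functionals, its criterion for a positive gap is the non-convexity of $\Psi(M(\lambda))$ at some interior $\lambda$. Restricting the parameters amounts to projecting this set. Non-convex sets with convex projections are studied in [1], and Lemma 5 uses the familiar examples of that theory, namely spheres and skeleta. The main new step is the upper bound in Theorem 2. There a fixed point argument bounds the gap by the trace of a matrix, whose eigenvalues are then controlled by $\gamma_k$.

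## 2. PRELIMINARY LEMMAS

The letters $c,C$ denote positive constants depending only on $k$. Adding the same affine function to every $f_x$ changes none of $\Gamma,\Gamma_k,\gamma_k$. The first lemma is the classical separation argument for minimax theorems of Fan's type [4].

**Lemma 1** *Let $h$ be concave and $G(S,h)>\delta\ge0$. Then there are $\lambda_1,\dots,\lambda_\nu\in S$ and a convex combination $\bar f$ of the functions $f_x$ such that*
$$\max_i\,(f_x-\bar f)(\lambda_i)>\delta\qquad\text{for all }x\in X .$$

*Proof* We may assume that $\sup_S\inf_X(f_x+h)=0$. Choose $\sigma>0$ with $\delta+\sigma<G(S,h)$. The compact sets $\{x:f_x(\lambda)+h(\lambda)\le\delta+\sigma\}$, $\lambda\in S$, have empty intersection. Hence so do finitely many of them, given by $\lambda_1,\dots,\lambda_\nu$.

It suffices to find $\bar f$ with $(\bar f+h)(\lambda_i)<\sigma$ for all $i$. If there were none, separation in $\mathbb R^\nu$ would give a probability vector $(\alpha_i)$ with $\sum\alpha_i(f_x+h)(\lambda_i)\ge\sigma$ for all $x$. By concavity, $\inf_X(f_x+h)\ge\sigma$ at $\sum\alpha_i\lambda_i$, a contradiction. ∎

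We now fix the notation for Lemmas 2–4. Let $0<\delta<\Gamma$ and $\gamma_k\le\varepsilon<+\infty$. Apply Lemma 1 on $\Lambda$ and subtract $\bar f$ from every $f_x$. Put $T=\operatorname{conv}\{\lambda_1,\dots,\lambda_\nu\}$, and let $Z$ be the closed convex hull of the $f_x$ in the space of affine functions on $T$. Then
$$0\in Z,\qquad \max_i f_x(\lambda_i)>\delta\quad\text{for all }x\in X. \tag{1}$$

Let $\eta\in\m�thbb R^\nu$ be a probability vector with positive entries. Let $z$ maximize the weighted Nash product
$$\prod_i(\delta-z(\lambda_i))^{\eta_i}\qquad\text{on}\qquad\{z\in Z: z(\lambda_i)\le\delta\text{ for all }i\}.$$
This set is compact, since the values at each $\lambda_i$ are bounded below. The maximum is positive by (1). By strict concavity of the logarithm, $z$ is unique, and so it depends continuously on $\eta$. Put
$$w_i=\frac{\theta\eta_i}{\delta-z(\lambda_i)},\qquad\lambda_0=\sum_iw_i\lambda_i,$$
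where $\theta$ is chosen so that $\sum w_i=1$. The first order condition at $z$ reads
$$b(y):=y(\lambda_0)-z(\lambda_0)\ge0\qquad\text{for all }y\in Z.$$
Thus $z(\lambda_0)=\min_xf_x(\lambda_0)\le0$, and $\theta=\delta-z(\lambda_0)\ge\delta$.

Define an affine map $p:Z\to\mathbb R^\nu$, vanishing at $z$, by
$$p(y)_i=w_i\bigl(y(\lambda_i)-z(\lambda_i)-b(y)\bigr).$$
Set $\beta=8k\varepsilon$ and
$$p_x=p(f_x),\qquad X_t=\{x:b(f_x)\le t\},\qquad L=\{p(y):y\in Z,\ b(y)\le\varepsilon\}.$$
The set $L$ is compact and convex, and contains $0$. It spans a space of dimension at most $\dim T$, because $p(y)$ depends only on the linear part of $y-z$. We have $p_x\in L$ for $x\in X_\varepsilon$. Considering $(f_x+z)/2$, we get $p_x\in2L$ for $x\in X_{2\varepsilon}$. Moreover,
$$x\in X_\varepsilon,\quad f_x(\lambda_i)>\delta\quad\Longrightarrow\quad (p_x)_i\ge\delta\eta_i-\varepsilon w_i. \tag{2}$$

**Lemma 2** *For $q\in L$ and $t^1,\dots,t^k\in[-1,1]^\nu$, there is $x\in X_{2\varepsilon}$ with*
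$$|\langle p_x-q,t^l\rangle|\le\beta\qquad(1\le l\le k).$$
*If $q=0$, one can take $x\in X_\varepsilon$.*

*Proof* Write $q=p(y)$ with $b(y)\le\varepsilon$, choosing $y=z$ if $q=0$. Put $t^0=-\frac1k\sum_{l\ge1}t^l$ and
$$\mu_l=\lambda_0+\frac12\sum_iw_it^l_i(\lambda_i-\lambda_0)\qquad(0\le l\le k).$$
These points lie in $T$, and $\lambda_0=\frac12\mu_0+\frac1{2k}\sum_{l\ge1}\mu_l$. Let $S$ be their convex hull.

Since $y\ge\inf_xf_x$ and $G(S,-y)\le\varepsilon$, compactness gives $x$ such that $\phi=y+\varepsilon-f_x$ is non-negative on $S$. Now
$$0\le\phi(\lambda_0)=b(y)+\varepsilon-b(f_x)\le2\varepsilon ,$$
so $x$ belongs to the required set. Also $0\le\phi(\mu_l)\le2k\phi(\lambda_0)\le4k\varepsilon$. The assertion follows from
$$\langle q-p_x,t^l\rangle=2(\phi(\mu_l)-\phi(\lambda_0)).\qquad∎$$

**Lemma 3** *Let $\rho=\inf_{x\in X_\varepsilon}\|p_x\|_1$. If $\rho>k\beta$, there are $t^1,\dots,t^k\in[-1,1]^\nu$ such that the image of $L$ under $q\mapsto(\langle q,t^l\rangle)_{l\le k}$ has volume at least $(\rho-k\beta)^k/k!$.*

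*Proof* Let $D_0=1$, and let $D_j$ be the maximum of $|\det(\langle q^i,t^l\rangle)_{i,l\le j}|$ over $q^i\in L$ and $t^l\in[-1,1]^\nu$. Take a maximizing system for some $j<k$. Lemma 2 gives $x\in X_\varepsilon$ with $|\langle p_x,t^l\rangle|\le\beta$ for $l\le j$.

Add $q^{j+1}=p_x$ and $t^{j+1}=\operatorname{sign}p_x$, and expand the determinant along the last row. This gives $D_{j+1}\ge(\rho-j\beta)D_j$, whence $D_k\ge(\rho-k\beta)^k$. For a system attaining $D_k$, the image of $\operatorname{conv}\{0,q^1,\dots,q^k\}$ has volume $D_k/k!$. ∎

**Corollary 1** *If $\gamma_k=0<\Gamma$, then for some $\lambda_0\in\Lambda$ the set $\Psi(M(\lambda_0))$ has an affine image with non-empty interior in $\mathbb R^k$.*

*Proof* Take $\varepsilon=0$ and any $\eta$. Then $X_0=M(\lambda_0)$, and $\rho>0$ by (1) and (2). The convex image of $L$ in Lemma 3 has interior points. By Lemma 2, it is contained in the image of $\{p_x:x\in X_0\}$. Finally, $p_x$ is an affine function of $\Psi(x)$. ∎

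**Lemma 4** *Suppose that $X$ has at most $N$ points, and put $r=\varepsilon N^{1/k}$. Let $U$ be a linear map of norm at most $1$ from $\ell_1^\nu$ to a real Hilbert space. For each $j\ge k$, the set $UL$ lies within distance $C(\varepsilon+r/j)$ of a subspace of dimension less than $j$.*

*Proof* Choose successively $y_j\in UL$ at maximal distance $s_j$ from $\operatorname{span}\{y_1,\dots,y_{j-1}\}$. The sequence $(s_j)$ is non-increasing. As long as $s_j>0$, let $u_j$ be the Gram–Schmidt orthonormalization of the $y_j$.

Let $I$ consist of $k$ indices, with $s_i\ge s>0$ for $i\in I$. The linear map
$$\alpha\in[0,1/k]^I\ \longmapsto\ \Bigl(\bigl\langle\textstyle\sum_{i\in I}\alpha_iy_i,u_l\bigr\rangle\Bigr)_{l\in I}$$
is triangular, with diagonal entries $s_l$. So its image $P_I$ has volume at least $(s/k)^k$. By Lemma 2, applied to the vectors $U^*u_l$, the set $P_I$ is covered by the cubes of side $2\beta$ with centres
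$$(\langle Up_x,u_l\rangle)_{l\in I},\qquad x\in X_{2\varepsilon}.$$
The choice $I=\{1,\dots,k\}$ gives $s_k\le16k^2r$.

Now let $j\ge k$, and suppose that $s=s_{2j}>8k^2\beta$. Take $I\subseteq\{j+1,\dots,2j\}$. Varying $\alpha_l$ alone, we see that the $l$-th coordinate has modulus at most $s/(4k^2)$ on at most the fraction $1/(2k)$ of $P_I$. Hence at least half of $P_I$ is covered by cubes whose centres satisfy
$$|\langle Up_x,u_l\rangle|\ge s/(8k^2) \tag{3}$$
for all $l\in I$.

Since $p_x\in2L$, we have $\sum_{l=j+1}^{2j}\langle Up_x,u_l\rangle^2\le4s_j^2$. Thus a given $x$ satisfies (3) for at most $256k^4s_j^2/s^2$ of these indices. Summing over $I$, we obtain
$$\frac12\binom jk\Bigl(\frac sk\Bigr)^k\le N\Bigl(\frac{256k^4s_j^2}{s^2}\Bigr)^k(2\beta)^k .$$

Put $a_j=\varepsilon+r/j$. Since $\binom jk\ge(j/k)^k$, we have shown that
$$s_{2j}\le64k^3\varepsilon\qquad\text{or}\qquad s_{2j}^3\le C_1s_j^2a_j,$$
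with $C_1$ depending only on $k$. As $a_j\le2a_{2j}$, induction gives $s_j\le\max\{64k^3,8C_1\}\,a_j$ for $j=k,2k,4k,\dots$. Monotonicity covers the other $j\ge k$. ∎

The last two lemmas supply the examples. For a compact convex set $K$, let $K_k$ be the union of its faces of dimension at most $k$. Write $\mathbf 1=(1,\dots,1)$.

**Lemma 5** (a) *Let $\Lambda=[0,+\infty[^{\,m}$ and $f_x(\lambda)=J(x)+\langle\lambda-\mathbf 1,\Psi(x)\rangle$, with $J\ge0$. Suppose that $K$ is compact and convex, $\Psi(X)\subseteq K$, and $K_k\subseteq\Psi(J^{-1}(0))\ne K$. Then $\Gamma_k=0<\Gamma$.*

(b) *Let $\Lambda$ be the Euclidean unit ball of $\mathbb R^{k+1}$, and $\Phi=0$. Suppose that $\Psi(X)$ is an $\varepsilon$-dense subset of the sphere $|y|=R$, where $R\ge\varepsilon$. Then $\Gamma_k\le\varepsilon$ and $\Gamma\ge R$.*

*Proof* Let $A=a+V$ be a flat of dimension at most $k$, and let $y\in K$. Minimize $\langle a,\cdot\rangle$ on $K\cap(y+V^\perp)$ at an extreme point $y'$ of this set. The face of $K$ having $y'$ in its relative interior has no direction in $V^\perp$. Hence
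$$y'\in K_k,\qquad\langle\lambda,y'\rangle\le\langle\lambda,y\rangle\quad\text{for all }\lambda\in A. \tag{4}$$

(a) Any convex combination $\bar f$ majorizes $\langle\cdot-\mathbf 1,y\rangle$ for some $y\in K$. If $\dim S\le k$, then (4), applied to the affine hull of $S-\mathbf 1$, gives $x$ with $f_x\le\bar f$ on $S$. By Lemma 1, $\Gamma_k=0$.

Next take $y\in K\setminus\Psi(J^{-1}(0))$ and $h(\lambda)=-\langle\lambda-\mathbf 1,y\rangle$. Since $K_k$ contains the extreme points of $K$, we have $\sup_\Lambda\inf_X(f_x+h)\le0$. For each $x$, either $J(x)>0$ or $\Psi(x)\ne y$, so $\sup_\Lambda(f_x+h)>0$. The infimum over $x$ is attained, and therefore $\Gamma>0$.

(b) Apply (4) to the ball of radius $R$, and approximate $y'$ by a point of $\Psi(X)$. Lemma 1 gives $\Gamma_k\le\varepsilon$. Also $\inf_xf_x(\lambda)\le-(R-\varepsilon)|\lambda|\le0$, so $G(\Lambda,0)=R$. ∎

**Lemma 6** *Let $\Lambda=\operatorname{conv}\{e_1,\dots,e_q\}\subseteq\mathbb R^q$, $\Phi=0$ and $\Psi\ge0$. Suppose that $\max_i\Psi_i(x)=H$ for all $x$, and that $\Psi(X)$ contains every $He_i$. Then $\Gamma\ge H(1-1/q)$ and $\Gamma_k\le H(k+1)/q$.*

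*Proof* The first inequality follows by taking $h=0$.

For the second, let $\dim S\le k$ and $V=\operatorname{span}S$. Choose a basis of $V$ in $V\cap\Lambda$ whose determinant has maximal modulus. By Cramer's rule, the points of $S$ have coefficients at most $1$ in this basis. So they are coordinatewise below the sum of the basis vectors, whose coordinates add up to at most $k+1$.

Hence some coordinate is at most $(k+1)/q$ throughout $S$, and some $f_x$ is at most $H(k+1)/q$ on $S$. As all $f_x$ are non-negative, the bound follows. ∎

## 3. PROOF OF THEOREM 1

(i) ⇒ (ii). If $\gamma_k=0<\Gamma$, Corollary 1 gives a Lipschitz map $X\to\mathbb R^k$ whose image contains a cube. Retracting onto that cube and rescaling contradicts (i).

(ii) ⇒ (iii) follows from $\gamma_k\le\Gamma_k$.

(iii) ⇒ (i). If (i) fails, spherical coordinates give a Lipschitz map $\Psi$ from $X$ onto the unit sphere of $\mathbb R^{k+1}$. Lemma 5(a), with $J=0$ and $K$ the unit ball, shows that (iii) fails. ∎

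## 4. PROOF OF THEOREM 2

The Weyl numbers of an operator $A$ on a complex Banach space $Y$ are
$$\omega_j(A)=\sup_{\|V:\ell_2\to Y\|\le1}\ \inf_{\operatorname{rank}W<j}\|AV-W\| .$$
We use Pietsch's inequality [9]. For finite-dimensional $Y$, it says that the sum of the moduli of the eigenvalues of $A$, counted with multiplicity, is at most an absolute constant times $\sum_j\omega_j(A)$.

To prove the upper bound, take $\delta,\varepsilon$ as in Section 2, and put $r=\varepsilon N^{1/k}$. In (1), one point $\lambda_i$ for each $x$ is enough. So we may assume that $\dim T\le d$.

**1st Step: choice of $\eta$.** For any $\eta$, Lemma 2 covers the image in Lemma 3 by $N$ cubes of side $2\beta$. Comparing volumes gives
$$\rho\le k\beta+2k\beta N^{1/k}\le24k^2r .$$
Let $I(\eta)$ be the set of indices $i$ for which some $x\in X_\varepsilon$ satisfies
$$\|p_x\|_1\le24k^2r,\qquad f_x(\lambda_i)>\delta. \tag{5}$$
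By (1), $I(\eta)$ is non-empty. Each set $\{\eta:i\in I(\eta)\}$ is relatively closed, since $X$ is finite and $b(f_x)$, $p_x$ depend continuously on $\eta$.

We take a fixed point in the weights, in the spirit of Negishi [8]. Kakutani's theorem applies to
$$\eta\ \longmapsto\ \frac1{2\nu}\mathbf 1+\frac12\operatorname{conv}\{e_i:i\in I(\eta)\}$$
on the probability vectors with entries at least $1/(2\nu)$. Let $\eta$ be a fixed point. Then $\sum_{i\in I(\eta)}\eta_i\ge1/2$.

**2nd Step: a matrix with large trace.** For $i\in I(\eta)$, choose $x_i\in X_\varepsilon$ satisfying (5). Let $A$ be the $\nu\times\nu$ matrix whose $i$-th row $q^i$ is $p_{x_i}$ for $i\in I(\eta)$, and zero otherwise. All its rows lie in $L$. Regard $A$ as an operator on complex $\ell_\infty^\nu$. By (2) and (5),
$$\operatorname{tr}A\ge\frac\delta2-\varepsilon,\qquad\|A\|\le24k^2r,\qquad\operatorname{rank}A\le d. \tag{6}$$

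**3rd Step: its Weyl numbers.** A contraction $V:\ell_2\to\ell_\infty^\nu$ has the form $V\zeta=(\langle\zeta,v_i\rangle)_i$, with $\|v_i\|\le1$. For real $q$, put $Uq=\sum q_iv_i$. Then $(AV\zeta)_i=\langle\zeta,Uq^i\rangle$.

For $j\ge k$, apply Lemma 4 to $U$, viewing $\ell_2$ as a real Hilbert space. Let $P$ be the orthogonal projection onto the complex span of the resulting subspace. Then $\operatorname{rank}P<j$ and
$$\|AV-AVP\|=\max_i\|Uq^i-PUq^i\|\le C(\varepsilon+r/j).$$
Thus $\omega_j(A)\le C(\varepsilon+r/j)$. For $j<k$ the same bound follows from (6), while $\omega_j(A)=0$ for $j>d$. Pietsch's inequality now gives
$$\frac\delta2-\varepsilon\le\operatorname{tr}A\le C(d\varepsilon+r\log2d).$$
Take $\varepsilon=\gamma_k$ and let $\delta$ increase to $\Gamma$. This proves the upper bound, which is trivial if $\gamma_k=+\infty$ or $\Gamma=0$.

**4th Step: the examples.** Let $k<m\le N$. Lemma 6, with $X=\{e_1,\dots,e_m\}$ and $\Psi(x)=x$, gives $\Gamma\ge\frac{m-1}{k+1}\Gamma_k$.

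For $N$ larger than a constant depending on $k$, the unit sphere of $\mathbb R^{k+1}$ has a $CN^{-1/k}$-dense subset of at most $N$ points, with $CN^{-1/k}\le1$. Lemma 5(b) then gives $\Gamma\ge cN^{1/k}\Gamma_k$. The better of the two examples proves the assertion, and the first suffices for the remaining $N$. ∎

## 5. PROOF OF THEOREM 3

**1st Step: the upper bound.** The Lipschitz condition gives $\Gamma\le1$. We may assume that $\Gamma>\varepsilon$. Take $\varepsilon<\delta<\Gamma$ and a concave $h$ with $G(\Lambda,h)>\delta$, normalized by $\sup_\Lambda\inf_X(f_x+h)=0$.

Choose a $\delta/2$-net of $X$ with at most $(2/\delta)^n$ points. For each of its points $x$, choose $\lambda$ with $f_x(\lambda)+h(\lambda)>\delta$. The convex hull $T$ of these parameters satisfies
$$G(T,h)\ge\delta/2,\qquad\dim T\le d:=\min\{m,(2/\delta)^n\}.$$

Now replace $X$ by an $\varepsilon$-net with at most $(2/\varepsilon)^n$ points. This changes every gap by at most $\varepsilon$. Theorem 2, applied in the affine hull of $T$, gives
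$$\delta\le C\bigl(d\varepsilon+\varepsilon^{1-n/k}\log2d\bigr).$$
If the first term is the larger, then $\delta\le Cm\varepsilon$ and $\delta^{n+1}\le C\varepsilon$, so $\delta\le CB$. Otherwise use $\log2d\le C\log\min\{m,2/\varepsilon\}$.

**2nd Step: $\omega\ge c\,\varepsilon^{1-n/k}$.** Put $\ell=\varepsilon^{1-n/k}$. We fold the box $Q=[0,1]^n\times[0,\varepsilon]^{k-n}$, of volume $\ell^k$, onto a cube.

A box of this volume which is not a cube has sides $a>\ell>b$. Put $t=\min\{a/\ell,\ell/b\}$ and $a'=a/t$. The map
$$(\xi,\zeta)\longmapsto\bigl(2\operatorname{dist}(\xi,a'\mathbb Z),\ b\xi/a'+2\zeta-b\bigr)$$
is $3$-Lipschitz in the maximum norm. The image of $[0,a]\times[0,b]$ contains $[0,a']\times[0,tb]$. Indeed, given $(u,v)$ in the latter rectangle, some $\xi\in[0,a]$ within distance $a'$ of $a'v/b$ gives first coordinate $u$, and one then solves for $\zeta\in[0,b]$.

After retracting onto this rectangle, we have a box of the same volume with at least one more side equal to $\ell$. In at most $k$ steps we reach $[0,\ell]^k$.

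Consequently, there is a $1$-Lipschitz map from $Q$ onto a sphere of radius $c\ell$ in Euclidean $\mathbb R^{k+1}$. Its restriction $\Psi$ to $[0,1]^n\times\{0\}$ has $\varepsilon$-dense image. For $\varepsilon$ below a constant depending on $k$, we have $\varepsilon\le c\ell$, and Lemma 5(b) applies. The remaining $\varepsilon$ are covered by the monotonicity of $\omega$.

**3rd Step: $\omega\ge cB$.** Let $p$ be the integer part of $\min\{m^{1/n},\varepsilon^{-1/(n+1)}\}$, so that $B\le(2p)^n\varepsilon$. If $p=1$, the 2nd Step suffices.

Otherwise, divide $X$ into $q=p^n\le m$ equal closed cubes $Q_i$, and set
$$H=\frac{q\varepsilon}{k+1}\le\frac1{2p},\qquad\Psi_i(x)=\bigl(H-\operatorname{dist}(x,Q_i)\bigr)^+ .$$
Each $\Psi_i$ is $1$-Lipschitz, $\max_i\Psi_i=H$, and $\Psi=He_i$ at the centre of $Q_i$. Lemma 6 gives $\Gamma_k\le\varepsilon$ and $\Gamma\ge H/2\ge cB$. ∎

## 6. PROOF OF THEOREM 4

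(a) Let $u,v\in M(\lambda)$. The energies of $\max\{u,v\}$ and $\min\{u,v\}$ add up to those of $u$ and $v$, so both functions belong to $M(\lambda)$. Subtracting the Euler equations of $\max\{u,v\}$ and $v$, we find that $w=(u-v)^+$ solves $-\Delta w=a(\xi)w$ weakly, with $a\in L^\infty(\Omega)$.

By Harnack's inequality [5, Chapter 8] and connectedness, $w$ is either identically zero or everywhere positive. Thus $M(\lambda)$ is totally ordered, and
$$|\Psi_j(u)-\Psi_j(v)|\le\|g_j\|_\infty\Bigl|\int_\Omega u-\int_\Omega v\Bigr| .$$
So $\Psi(M(\lambda))$ is a Lipschitz image of a subset of $\mathbb R$, and none of its affine images has interior points in $\mathbb R^2$. Corollary 1 gives the conclusion.

For (b) and (c) we use Lemma 5(a), with $\Phi=J-\langle\mathbf 1,\Psi\rangle$. The functionals below have the required form up to additive constants. Put $\tau(t)=\max\{-1,\min\{1,t\}\}$.

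(b) Let $\kappa$ be the first Dirichlet eigenvalue of $\Omega$, with eigenfunction $0<\varphi\le1$. Take a non-negative $\chi\in C_c^\infty(\Omega)$ with integral $1$, and set
$$J(u)=\frac12\int_\Omega|\nabla u|^2-\kappa\int_\Omega\int_0^u\tau,\qquad
\Psi(u)=\int_\Omega\chi\,\Bigl(\cos\frac{\pi u}\varphi,\ \sin\frac{\pi u}\varphi\Bigr).$$
Since $\int_0^t\tau\le t^2/2$, we have $J\ge0$. The zeros of $J$ are multiples of $\varphi$, and they include $t\varphi$ for $|t|\le1$. Hence $\Psi$ takes values in the unit disc $K$, and $\Psi(J^{-1}(0))$ is the circle $K_1$. Lemma 5(a) applies.

(c) Choose $k$ disjoint closed balls in $\Omega$, with centres $\xi_j$ and radius $R$. Let $\varphi_j=\exp(-1/(R^2-|\xi-\xi_j|^2))$ inside the $j$-th ball, and zero elsewhere. Put $\varphi=\sum\varphi_j$ and
$$g(\xi,t)=\Delta\varphi(\xi)\,\tau\bigl(t/\varphi(\xi)\bigr)\quad\text{if }\varphi(\xi)>0,\qquad g(\xi,t)=0\quad\text{otherwise}.$$
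For every $0<\alpha<1$, the function $|\Delta\varphi|/\varphi^\alpha$ is bounded on $\{\varphi>0\}$. Thus $g$ is bounded, continuous and uniformly $\alpha$-Hölder in $t$. Set
$$J(u)=\frac12\int_\Omega|\nabla u|^2+\int_\Omega\int_0^ug(\xi,t)\,dt .$$

Write $v=\max\{-\varphi,\min\{\varphi,u\}\}$ and $w=u-v$. With quotients by $\varphi$ read as zero where $\varphi=0$, we have almost everywhere
$$\int_0^ug(\xi,t)\,dt=\Delta\varphi\,\Bigl(\frac{v^2}{2\varphi}+|w|\Bigr),\qquad\nabla v\cdot\nabla w=\nabla\varphi\cdot\nabla|w| .$$
Since $|v|\le\varphi$, the function $v^2/\varphi$ is the limit in $H^1_0(\Omega)$ of $v^2/(\varphi+s)$ as $s\downarrow0$. Integration by parts therefore gives
$$J(u)=\frac12\int_\Omega|\nabla w|^2+\frac12\int_{\{\varphi>0\}}\varphi^2\,\Bigl|\nabla\frac v\varphi\Bigr|^2 .$$
So $J\ge0$ and $J^{-1}(0)=\{\sum t_j\varphi_j:|t_j|\le1\}$.

Let $\Sigma=\operatorname{conv}\{e_1,\dots,e_{2k+1}\}$. Let $\sigma:\mathbb R\to\Sigma$ be a smooth curve of period $2$ whose image is the union of the edges of $\Sigma$; it is made smooth by pausing at the vertices. Take non-negative $\chi_j\in C_c^\infty(\{\varphi_j>0\})$ with integral $1$, and put
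$$\Psi(u)=\sum_{j=1}^k\int_\Omega\chi_j\,\sigma(u/\varphi_j).$$
Then $\Psi(X)\subseteq K:=k\Sigma$, and $\Psi(J^{-1}(0))$ consists of all sums of $k$ points on edges of $\Sigma$. Such a sum has at most $2k$ non-zero coordinates, so it is not the barycentre of $K$.

It remains to show that every $y\in K_k$ is such a sum. We use the splitting familiar from the alias method of sampling. The vector $y$ is supported on $k+1$ coordinates, with sum $k$. Let $y_a$ be a smallest of them, and $y_b$ a largest of the others. Then $y_a<1$ and $y_b\ge(k-y_a)/k\ge1-y_a$.

Subtracting $y_ae_a+(1-y_a)e_b$ leaves a non-negative vector with sum $k-1$, supported on $k$ coordinates. Induction gives the decomposition, and Lemma 5(a) yields $\Gamma_k=0<\Gamma$. ∎
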